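# A globally convergent derivative-free trust-region algorithm with inexact function values, and matching cost bounds for deterministic methods in dimension $n\ge100$

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the minimization of a smooth function of $n$ variables whose values are available only up to an error bound $\nu$. The user chooses $\nu$ for each evaluation and pays a price $w(\nu)$. Let $L$ be a Lipschitz constant of the gradient, $D$ a bound on the initial optimality gap, $\epsilon$ the tolerance on the gradient norm, and $T=LD/\epsilon^2$.

Kurokawa proved global convergence of a derivative-free trust-region algorithm in this setting, provided that the error bounds decrease geometrically. Later work removed such schedules and bounded the work from above. Lower bounds of order $nT$ were known for the number of evaluations, but only for $n$ at least of order $T\log T$.

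We analyze a globally convergent algorithm without a schedule, and prove that, when tuned with $L$ and $D$, it has optimal worst-case cost among all deterministic methods. Suppose that $n\ge100$ and that $T$ exceeds an absolute constant. For every price of polynomial degree $p\le n/100$, the optimal cost is $nT\,w(\epsilon^2/(nL))$, up to factors depending only on $p$. If error bounds below $\nu$ are unavailable and $L\nu/\epsilon^2$ is below an absolute constant, the optimal number of evaluations is $nT\exp(\Theta(nL\nu/\epsilon^2))$, up to absolute factors.

## Contents

1. Introduction
2. Framework of optimization with controllable accuracy
3. A globally convergent algorithm and its optimality
4. Construction of a worst-case objective function
5. Concluding Remarks

Appendix A. Prices of high degree

## 1 Introduction

Our aim is to determine how much a globally convergent method must spend on function values whose accuracy it can control. We consider

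$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x),\tag{1.1}$$

where $f$ is bounded below and $\nabla f$ is Lipschitz continuous, in the following situation.

(S1) Derivatives of $f$ are unavailable.

(S2) For any $x$ and $\nu\ge0$, we can obtain a number $f_\nu(x)$ with $|f_\nu(x)-f(x)|\le\nu$. Nothing else is known about the error.

(S3) This evaluation has a price $w(\nu)$, which is nonincreasing in $\nu$.

Kurokawa [12, Theorem 3.12] extended the trust-region theory of Conn, Scheinberg and Vicente [6] to this situation and proved that $\nabla f(x_k)\to0$. The algorithm of [12] ties the error bounds to the trust-region radius, and also imposes the schedule

$$\nu_k\le M\zeta^k,\qquad 0<\zeta<1.\tag{1.2}$$

For $w(\nu)=\nu^{-p}$ with $p>0$, the schedule makes the cost of $k$ iterations exponential in $k$. Whether it can be avoided was left open in [12], and no cost bound was given.

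Upper bounds have since improved. Building on Conn and Vicente [7], Ehrhardt and Roberts [8] proved global convergence and complexity bounds without a schedule for least-squares objectives. Chaudhry and Scheinberg [4] observed that a trust-region method with finite differences needs $O(n\epsilon^{-2})$ evaluations with errors of order $\epsilon^2/n$; see also [5]. Priced accuracy has been studied for convex problems in [15, 18].

Lower bounds for nonconvex problems concern the number of exact evaluations. Write $T=LD/\epsilon^2$ as above. Carmon *et al.* [3] proved an $\Omega(T)$ bound for gradient methods in high dimension. For function values, Xia and Yuan [20] proved $\Omega(nT)$ for randomized methods when $n\gtrsim T\log T$. Peng, Tang and Jia [16] proved it for deterministic methods when $T\le n/\log(en)$. Both ranges exclude the limit relevant to global convergence, where $n$ is fixed and $\epsilon\to0$. In that limit, Zhou, Liu and Suzuki [21] proved $\Omega(T)$ for gradient methods when $n\ge7$, and Ou, Paudice and Wang [14] reached smaller dimensions up to logarithms. These two results do not give the factor $n$. None of these lower bounds says how accurate the evaluations must be.

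In this work we prove one inequality that accounts for dimension, tolerance and accuracy together. There is an absolute constant $c>0$ such that, for $n\ge100$ and $T\ge1/c$, the error bounds $\nu^1,\nu^2,\dots$ requested by any deterministic method satisfy

$$\sum_i\Bigl(1+\frac{cL\nu^i}{\epsilon^2}\Bigr)^{-n/100}\ \ge\ c\,nT\tag{1.3}$$

on some problem. We match (1.3) with a trust-region algorithm that needs no schedule and satisfies $\sum_k\|\nabla f(x_k)\|^2<\infty$. In the same range of $n$ and $T$, this yields the following results for deterministic methods.

- With exact values, the optimal number of evaluations is $\Theta(nT)$. No relation between $n$ and $T$ is needed.
- For $w(\nu)=\nu^{-p}$ with $p\le n/100$, the optimal cost is $n^{1+p}L^{1+p}D\,\epsilon^{-2-2p}$, up to factors depending only on $p$.
- Errors larger than $\epsilon^2/(nL)$, up to a small multiple of $\epsilon^2/L$, can be compensated by more sample points. The number required grows exponentially in $nL\nu/\epsilon^2$.

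The convergence analysis uses standard arguments, and with coordinate sampling its cost bound is essentially that of [4]. To our knowledge, (1.3), the resulting optimality theorem and the trade-off in the last item are new. The constant $c$ is very small, and we do not try to optimize it.

Section 2 describes the model. Section 3 presents the algorithm and the main theorems. Section 4 proves (1.3), and Section 5 lists open questions.

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $B(x;r)$ for the closed ball. We put $a_+=\max\{a,0\}$ and $\mathcal L(x_0)=\{x: f(x)\le f(x_0)\}$.

## 2 Framework of optimization with controllable accuracy

Let $\mathcal F(n,L,D)$ be the class of functions on $\mathbb R^n$ with $L$-Lipschitz gradient and $f(x_0)-\inf f\le D$. An *instance* consists of a function $f$ in this class and values $f_\nu(x)$ satisfying (S2).

**Definition 2.1** An *$\epsilon$-method* is a deterministic procedure that knows $n,L,D,\epsilon$ and $x_0$. It chooses each *request* $(x^i,\nu^i)$ from the previous answers and receives $f_{\nu^i}(x^i)$. On every instance it stops after finitely many requests and returns a point $x$, not necessarily evaluated, with $\|\nabla f(x)\|\le\epsilon$. Its *cost* is $\sum_i w(\nu^i)$.

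**Definition 2.2** A *price of degree $p\ge0$* is a nonincreasing function $w:[0,\infty)\to(0,\infty]$, finite on $(0,\infty)$, such that $\nu^pw(\nu)$ is nondecreasing on $(0,\infty)$.

The price $w=1$ has degree $0$ and counts evaluations. The price $\log(e+1/\nu)$ has degree $1$ and models a linearly convergent inner solver. The price $\nu^{-p}$ has degree $p$ and models a discretization.

## 3 A globally convergent algorithm and its optimality

### 3.1 Models based on inexact function values

Let $V$ be a finite set of unit vectors, and let $\Lambda\ge1$ satisfy

$$\|g\|\le\Lambda\max_{v\in V}|\langle g,v\rangle|\qquad\text{for all }g\in\mathbb R^n.\tag{3.1}$$

The coordinate vectors satisfy (3.1) with $\Lambda^2=n$. Larger sets allow a smaller $\Lambda$.

**Lemma 3.1** *For each integer $1\le b\le n$, there is a set $V$ with $|V|\le 2n5^b$ that satisfies (3.1) with $\Lambda^2=8n/b$.*

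*Proof.* Split the coordinates into $\lceil n/b\rceil\le2n/b$ blocks of size at most $b$. The unit sphere of each block has a $\frac12$-net with at most $5^b$ points. Let $V$ be the union of these nets. Some block of $g$ has norm at least $\|g\|\sqrt{b/(2n)}$, and its inner product with some net point is at least half its norm. ∎

Given $x$, a radius $\Delta$ and a parameter $\lambda>0$, put $\delta=\Delta/\Lambda$ and $\nu=\lambda\delta^2$. Let $g$ solve the linear minimax problem

$$\underset{g}{\text{minimize}}\ \max_{v\in V}\bigl|f_\nu(x+\delta v)-f_\nu(x)-\delta\langle g,v\rangle\bigr|.\tag{3.2}$$

Choose any symmetric $H$ with $\|H\|\le\lambda$, and define

$$m(x+s)=f_\nu(x)+\langle g,s\rangle+\tfrac12\langle s,Hs\rangle.\tag{3.3}$$

**Lemma 3.2** (cf. [12, Theorem 3.1]) *If $\nabla f$ is $L$-Lipschitz on $B(x;\Delta)$, then $\|g-\nabla f(x)\|\le(L+4\lambda)\Delta$. Moreover, for $\|s\|\le\Delta$,*

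$$\bigl|f(x+s)-f(x)-m(x+s)+m(x)\bigr|\le\tfrac12(3L+9\lambda)\Delta^2.$$

*Proof.* The objective of (3.2) is at most $L\delta^2/2+2\nu$ at $\nabla f(x)$, and hence also at $g$. Thus $|\langle g-\nabla f(x),v\rangle|\le(L+4\lambda)\delta$ for all $v\in V$, and (3.1) gives the first bound. Adding the Taylor remainder $L\Delta^2/2$ and the bound $\lambda\Delta^2/2$ on the quadratic term gives the second. ∎

### 3.2 The trust-region algorithm with dynamic accuracy

In place of a criticality subroutine, we compare the model gradient with the radius, as in [1, 4].

**Algorithm 3.1**

**Step 0 (initialization).** Choose $x_0$, $\lambda>0$, $0<\Delta_0\le\Delta_{\max}$, and $V,\Lambda$ satisfying (3.1). Set $k=0$.

**Step 1 (model building).** Set $\nu_k=\lambda\Delta_k^2/\Lambda^2$. Build $m_k$, with gradient $g_k$, from (3.2) and (3.3) at $x_k$ with radius $\Delta_k$.

**Step 2 (criticality test).** If $\|g_k\|<16\lambda\Delta_k$, declare the iteration *unsuccessful* and go to Step 4.

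**Step 3 (trial step).** Choose $s_k$ with $\|s_k\|\le\Delta_k$ and $m_k(x_k)-m_k(x_k+s_k)\ge\frac12\|g_k\|\Delta_k$. The step $-\Delta_kg_k/\|g_k\|$ qualifies. Compute

$$\rho_k=\frac{f_{\nu_k}(x_k)-f_{\nu_k}(x_k+s_k)}{m_k(x_k)-m_k(x_k+s_k)}.$$

The iteration is *successful* if $\rho_k\ge\frac12$, and *unsuccessful* otherwise.

**Step 4 (update).** If the iteration is successful, set $x_{k+1}=x_k+s_k$ and $\Delta_{k+1}=\min\{2\Delta_k,\Delta_{\max}\}$. Otherwise set $x_{k+1}=x_k$ and $\Delta_{k+1}=\Delta_k/2$. Increase $k$ by one and go to Step 1. ∎

Each iteration uses at most $|V|+2$ evaluations.

### 3.3 Global convergence

The next assumption is implied by the assumptions on $f$ in [12].

**Assumption 3.1** *We have $f\ge f_*$ on $\mathcal L(x_0)$, and $\nabla f$ is $L$-Lipschitz on $B(x;\Delta_{\max})$ for every $x\in\mathcal L(x_0)$.*

Put $\kappa=7L+30\lambda$ and $\Phi_k=f(x_k)-f_*+\lambda\Delta_k^2/3$.

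**Lemma 3.3** *Suppose that Assumption 3.1 holds. If iteration $k$ is successful, then $f(x_k)-f(x_{k+1})\ge2\lambda\Delta_k^2$. If it is unsuccessful, then $\|\nabla f(x_k)\|\le\kappa\Delta_k$.*

*Proof.* Since $\nu_k\le\lambda\Delta_k^2$, a successful iteration decreases $f$ by at least $\frac14\|g_k\|\Delta_k-2\nu_k\ge2\lambda\Delta_k^2$. Hence all iterates lie in $\mathcal L(x_0)$, and Lemma 3.2 applies at each of them.

If $\|\nabla f(x_k)\|>\kappa\Delta_k$, then $\|g_k\|>(6L+26\lambda)\Delta_k$. So Step 3 is reached, and

$$|\rho_k-1|\le\frac{\frac12(3L+9\lambda)\Delta_k^2+2\nu_k}{\frac12\|g_k\|\Delta_k}\le\frac12 .$$

The iteration is therefore successful. ∎

**Theorem 3.4** *Suppose that Assumption 3.1 holds.*

1. *We have $\sum_k\Delta_k^2\le4\Phi_0/\lambda$ and $\sum_k\|\nabla f(x_k)\|^2<\infty$. In particular, $\Delta_k\to0$ and $\nabla f(x_k)\to0$.*
2. *Let $0<\epsilon\le\kappa\Delta_0$, and let $k_\epsilon$ be the first unsuccessful iteration with $\kappa\Delta_k\le\epsilon$. Then $\|\nabla f(x_{k_\epsilon})\|\le\epsilon$, and*

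$$k_\epsilon+1\le\frac{16\kappa^2\Phi_0}{\lambda\epsilon^2},\qquad \nu_k\ge\frac{\lambda\epsilon^2}{4\kappa^2\Lambda^2}\quad(k\le k_\epsilon).$$

*Proof.* By Lemma 3.3, $\Phi_k-\Phi_{k+1}\ge\lambda\Delta_k^2$ at a successful iteration. At an unsuccessful one, $\Phi_k-\Phi_{k+1}=\lambda\Delta_k^2/4$. Since $\Phi_k\ge0$, summation gives the bound on $\sum_k\Delta_k^2$.

Consequently there are infinitely many unsuccessful iterations, and from some index on every successful iteration doubles the radius. Let $k_0$ be an unsuccessful iteration beyond that index. We show by induction that $\|\nabla f(x_k)\|\le2\kappa\Delta_k$ for $k>k_0$. After an unsuccessful iteration this follows from Lemma 3.3. After a successful one,

$$\|\nabla f(x_{k+1})\|\le(2\kappa+L)\Delta_k\le2\kappa\Delta_{k+1}.$$

This proves part 1.

The gradient bound in part 2 is Lemma 3.3. Before $k_\epsilon$, the radius is halved only when it exceeds $\epsilon/\kappa$. Hence $\Delta_k\ge\epsilon/(2\kappa)$ for $k\le k_\epsilon$, and both remaining bounds follow. ∎

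On $\mathcal F(n,L,D)$ with $T\ge1$, take $\lambda=L$ and $\Delta_0=\sqrt{D/L}$, make all choices by fixed rules, and stop at $k_\epsilon$. We call this $\epsilon$-method the *tuned algorithm*. Here $\kappa=37L$ and $\Phi_0\le4D/3$, so

$$k_\epsilon+1\le30000\,T,\qquad \nu_k\ge\frac{\epsilon^2}{5476\,L\Lambda^2}.\tag{3.4}$$

### 3.4 Optimality of the cost

The following theorem is proved in Section 4.

**Theorem 3.5** *There is an absolute constant $c\in(0,1)$ with the following property. If $n\ge100$ and $T\ge1/c$, then for every $\epsilon$-method there is an instance on which its requests satisfy (1.3).*

We now obtain the main result.

**Theorem 3.6** *Let $n\ge100$ and $T\ge1/c$.*

1. *Let $w$ be a price of degree $p\le n/100$. Every $\epsilon$-method has worst-case cost at least $c_p\,nT\,w(\epsilon^2/(nL))$. The tuned algorithm with coordinate vectors has cost at most $C_p\,nT\,w(\epsilon^2/(nL))$. The positive constants $c_p,C_p$ depend only on $p$.*
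2. *Let $N(\nu)$ be the least worst-case number of evaluations among $\epsilon$-methods whose requests all have $\nu^i\ge\nu$. There are absolute constants $c',C'>0$ such that, for $0\le\nu\le c'\epsilon^2/L$,*

$$c'nT\,e^{c'nL\nu/\epsilon^2}\le N(\nu)\le C'nT\,e^{C'nL\nu/\epsilon^2}.$$

   *The tuned algorithm with a set from Lemma 3.1 attains the upper bound.*

*Proof.* Put $\nu_*=\epsilon^2/(nL)$. The upper bound in part 1 follows from (3.4), since $w(\nu_*/5476)\le5476^pw(\nu_*)$.

For the lower bound, we may replace $p$ by $\max\{p,1\}$. By Theorem 3.5, it suffices to show that

$$w(\nu)\ge\Bigl(\frac{c}{100p}\Bigr)^pw(\nu_*)\Bigl(1+\frac{cL\nu}{\epsilon^2}\Bigr)^{-n/100}\qquad(\nu\ge0).$$

This is clear for $\nu\le\nu_*$. For $\nu=s\nu_*$ with $s\ge1$, we have $w(\nu)\ge s^{-p}w(\nu_*)$. Bernoulli's inequality with exponent $n/(100p)\ge1$ gives $(1+cs/n)^{n/100}\ge(cs/(100p))^p$, as required.

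The lower bound in part 2 follows from Theorem 3.5 and $\ln(1+a)\ge a/2$ for $a\in[0,1]$. For the upper bound, take $b=1+\lfloor44000\,nL\nu/\epsilon^2\rfloor$, which is at most $n$ if $c'<1/44000$. By (3.4), we then have $\nu_k\ge\nu$, and there are at most $30000\,T(2n5^b+2)$ evaluations. ∎

**Remark 3.1** A restriction of the form $p=O(n)$ is necessary in part 1. Appendix A shows that the lower bound fails for $p>2n$.

## 4 Construction of a worst-case objective function

Let $n\ge100$, $d=n-1$ and $x_0=0$. We write $x=(t,y)\in\mathbb R\times\mathbb R^d$ and call $t$ *time*.

Our function decreases with time along the bottom of one moving well, and is nearly stationary only where that well comes to rest. The well makes many short flights, whose directions are chosen after the requests have been seen. Each short flight accounts for an amount of order $n$ in the sum (1.3). Longer flights through nested rooms prevent the method from skipping ahead.

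Choosing the function during the run is the resisting-oracle technique of [13], also used in [16]. Hidden descent paths in fixed dimension appear in [11, 14], and [14] uses nested rooms and extends its path online. Our construction is self-contained. It has constants independent of $n$, and it hides each short flight from many inaccurate evaluations.

### 4.1 A function with one nearly stationary region

Let $q=2^{1/4}$, $R_{l+1}=R_l^{\,q}$ and $\sigma_l=R_l^{1.11}$, so that $R_{l+4}=R_l^2$. Since $q-1.11>0.07$ and $1.11(1+q)>1+q^2$, we can fix an absolute constant $R_0\ge e^{100}$ such that, for all $l\ge0$,

$$2R_l\le\sigma_l\le\frac{R_{l+1}}4,\qquad\frac{4\sigma_l}{R_{l+1}}\le R_l^{-0.07},\qquad\sigma_l\sigma_{l+1}\ge4R_lR_{l+2}.\tag{4.1}$$

From now on, $C$ denotes absolute constants, which may depend on $R_0$ and change between occurrences.

Let $K_0=K_1=1$. For $l\ge2$, let $K_l$ be the largest power of two not exceeding $R_{l+2}$. Then $R_{l+2}/C\le K_l\le R_{l+2}$ for all $l$.

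Let $S(a)=a-\sin(2\pi a)/(2\pi)$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. This function is $C^2$, and

$$\min\{S,1-S\}\le S'\le2.\tag{4.2}$$

The first inequality holds because $S'$ increases on $[0,\frac12]$ and $S(1-a)=1-S(a)$.

Put $\chi(y)=S(2-\|y\|)$. A *well* of depth $a$, center $z$ and radius $r$ is the function $a\chi((y-z)/r)$. It equals $a$ on $B(z;r)$ and vanishes for $\|y-z\|\ge2r$.

At each time there is one *active* well, with depth $\alpha(t)$, center $z(t)$ and radius $r(t)$. There are also wells with fixed centers and radii, called *rooms*. The depth $\alpha$ grows at rate $2$, apart from the transfers described below.

A *move of level $l$* lasts $R_{l+1}$ time units. It changes a quantity from $a$ to $a'$ along $a+(a'-a)S(\tau/R_{l+1})$, where $\tau$ is the elapsed time. The following procedure starts and ends with $r=R_l$.

**Procedure $P_l$**

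For $l=0$, make one move of level $0$, called a *short flight*. It takes the center from $z$ to $z+\frac12R_1u$ for some unit vector $u$.

For $l\ge1$, perform the following steps. Steps 2, 4, 5 and 6 are moves of level $l$.

**Step 1.** Instantaneously open a room with center $z$, radius $R_l$ and depth $\alpha-R_l$, and reset $\alpha$ to $R_l$.

**Step 2 (shrinking).** Reduce $r$ to $R_{l-1}$.

**Step 3.** Run $P_{l-1}$ exactly $K_l/K_{l-1}$ times.

**Step 4 (absorption).** Reduce the depth of the room from Step 1 to zero, adding the same amount to $\alpha$. Then discard the room.

**Step 5 (flight).** Move the center to some $z^+\in B(o;R_{l+1}/2)$, where $o$ is the center of the room of the calling procedure.

**Step 6 (expansion).** Increase $r$ to $R_l$. ∎

The only free choices are the vectors $u$ and the points $z^+$. Times, depths and radii do not depend on them.

A call of $P_l$ contains $K_l$ short flights. Its duration $\tau_l$ satisfies $\tau_0=R_1$ and $\tau_l/K_l=\tau_{l-1}/K_{l-1}+4R_{l+1}/K_l$. Since $\sum_lR_{l+1}/R_{l+2}<\infty$, we obtain

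$$K_l\le\tau_l\le CK_l,\qquad A_l:=R_l+2\tau_l+2\le CR_{l+2}.\tag{4.3}$$

The sequence $A_l$ is increasing.

Given an integer $K\ge1$, let $J\ge2$ be the least index with $K_J\ge K$. Start at $t=0$ with $z=0$ and $\alpha=r=R_J$. Run Steps 1–3 of $P_J$, using $\lceil K/K_{J-1}\rceil$ repetitions in Step 3. This run contains between $K$ and $K_J$ short flights. Since $K_{J-1}\le K$, it ends at a time $t_e\le CK$. For $t>t_e$, freeze $z$ and $r=R_{J-1}$, and put $\alpha(t)=\alpha(t_e)+1-e^{-2(t-t_e)}$.

With $Q(y)=\frac12(\|y\|-R_J+1)_+^2$, define

$$F(t,y)=\begin{cases}t+Q(y)-(\text{sum of all wells present at time }t),&t\ge0,\\[2pt] -t+Q(y)-R_J+(R_J-1+e^{2t})\bigl(1-\chi(y/R_J)\bigr),&t<0.\end{cases}$$

**Lemma 4.1** *We always have $\alpha\ge r$, so all depths are nonnegative. Moreover, let a call of $P_l$, $l\ge1$, open its room at $o$.*

1. *During its Step 3, the active well and all rooms opened in that step vanish outside $B(o;\frac34R_l)$. Each call of $P_{l-1}$ in that step starts and ends with $z\in B(o;R_l/2)$.*
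2. *During its Steps 2 and 3, the depths of the active well and of the rooms opened in Step 3 add up to $R_l$ plus twice the time since the call began. This sum is at most $A_l-2$.*

*Proof.* We have $\alpha=r$ after each Step 1, while $\alpha'\ge2$ and $|r'|\le1$ during every move. Hence $\alpha\ge r$. Part 2 holds because transfers preserve total depth.

For $l=1$, there is a single short flight, and part 1 follows from $2R_0\le R_1/4$. For $l\ge2$, the assertion on $z$ is the rule in Step 5. Consider a subcall starting at $o'$. By induction, its wells vanish outside $B(o';2R_{l-1})$ during its Steps 1–4. During its Step 6 they vanish outside $B(z^+;2R_{l-1})$. Both balls lie in $B(o;\frac34R_l)$, and convexity of this ball covers Step 5. ∎

**Lemma 4.2** *There are absolute constants $L_1>0$ and $\epsilon_1\in(0,1]$ such that, for all choices of $u$ and $z^+$,*

1. *$\nabla F$ is $L_1$-Lipschitz and $F(0)-\inf F\le CK$;*
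2. *$\|\nabla F(t,y)\|\ge\epsilon_1$, unless $t>t_e$ and $\|y-z(t_e)\|<2R_{J-1}$.*

*Proof.* Step 1 does not change the sum of the wells, and $S'$ vanishes at $0$ and $1$. Values and first derivatives also match at $t=0$ and $t=t_e$. Thus $F$ is $C^1$.

Consider a move of level $l$. The rooms of the enclosing calls do not vary in time. By Lemma 4.1, the shells on which they are nonconstant are pairwise disjoint. These shells also miss the active well and the room of the current call. A room of level $j$ has depth at most $A_{j+1}\le CR_j^2$, so its Hessian is bounded by $C$.

Put $\varrho=R_{\max\{l-1,0\}}$. The active well and the room of the current call have radii at least $\varrho$ and depths at most $A_{l+1}\le CR_{l+3}\le C\varrho^2$. The move lasts at least $\varrho$, so these depths have first derivatives bounded by $C\varrho$ and second derivatives bounded by $C$. A flight has length at most $\frac54R_{l+1}$, so

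$$\|z'\|\le3,\qquad|r'|\le1,\qquad\|z''\|+|r''|\le C/\varrho.$$

The first and second derivatives of $\chi((y-z)/r)$ in $(t,y)$ are therefore bounded by $C/\varrho$ and $C/\varrho^2$. These bounds do not depend on $n$, because $\chi$ is radial. Hence the Hessian of $F-Q$ is bounded by $C$ during every move. The same estimates apply for $t<0$ and $t>t_e$, and $\nabla Q$ is $1$-Lipschitz.

Next, $F(0)=-R_J$. The total depth is $R_J+2t$ on $[0,t_e]$ and increases by at most $1$ afterwards. Also $F\ge-R_J$ for $t<0$. So $F\ge-R_J-t_e-1$, which completes part 1.

We turn to part 2. Let $t<0$. If $\|y\|\le R_J$, then $\partial_tF=-1$. Otherwise the radial derivative in $y$ is at least $1$. For $t\ge0$ and $\|y-z\|\ge2r$, we have $\partial_tF\ge1$, since the depth of a room never increases after it is opened.

It remains to treat $\|y-z\|<2r$ during a move. Write

$$\chi=\chi((y-z)/r),\qquad\beta=\frac\alpha r\,S'\bigl(2-\|y-z\|/r\bigr).$$

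On this ball, each room and $Q$ is either constant in $y$ or concentric with the active well. Each therefore contributes a nonnegative amount to the radial derivative of $F$. Hence $\|\nabla_yF\|\ge\beta$.

Let $\gamma\ge0$ be the rate of transfer in Step 4, with $\gamma=0$ in the other moves. A room being absorbed equals its depth on this ball, and $\alpha'=2+\gamma$. Therefore

$$\bigl|\partial_tF-\bigl(1-2\chi+\gamma(1-\chi)\bigr)\bigr|\le(\|z'\|+2|r'|)\beta\le5\beta.$$

By (4.2), $\min\{\chi,1-\chi\}\le\beta r/\alpha\le\beta$. If $\chi\le\frac12$, this gives $\partial_tF\ge1-7\beta$. If $\chi>\frac12$, it gives $\partial_tF\le-1+(7+\gamma r/\alpha)\beta$.

In Step 4 we have $\gamma\le CR_{l+3}/R_{l+1}$ and $r=R_{l-1}$. Lemma 4.1(2) and (4.3) also give $\alpha\ge K_l\ge R_{l+2}/C$. Since $q^2+q^3>3$,

$$\gamma r/\alpha\le CR_{l-1}^{\,3-q^2-q^3}\le C.$$

In all cases $\|\nabla F\|\ge\max\{\beta,1-C\beta\}\ge1/(1+C)$. ∎

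### 4.2 Hiding one short flight

We first find a direction that is nearly orthogonal to all differences of the requested points, with a separate bound for each point.

We use Šidák's inequality [17]: for centered jointly Gaussian variables $X_j$ and numbers $a_j\ge0$,

$$\Pr(|X_j|\le a_j\text{ for all }j)\ge\prod_j\Pr(|X_j|\le a_j).$$

Its use for finding nearly orthogonal directions goes back to Gluskin [10]. The random sampling that reduces the number of pairs is adapted from the bunches of Thorup and Zwick [19].

**Lemma 4.3** *Let $y_1,\dots,y_N\in\mathbb R^d$, and let $\omega_i\in(0,1]$ satisfy $\sum_i\omega_i\le d/8$. Put $\theta_i=8\sqrt{\ln(1/\omega_i)/d}$. There is a unit vector $u$ such that, for all $i,j$,*

$$|\langle u,y_i\rangle|\le\theta_i\|y_i\|,\qquad|\langle u,y_i-y_j\rangle|\le3\max\{\theta_i,\theta_j\}\|y_i-y_j\|.$$

*Proof.* Order the points so that $\omega_1\ge\dots\ge\omega_N$. Form a random set $X$ by including each index $i$ independently with probability $\min\{1,2\omega_i\}$. Let $z_i$ be a point of $\{0\}\cup\{y_j:j\in X\}$ nearest to $y_i$. Put

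$$r_i=\|y_i-z_i\|,\qquad B_i=\{j<i:\|y_i-y_j\|<r_i\},\qquad I=\{i:\omega_i<\tfrac12\}.$$

For $i\notin I$, we have $r_i=0$ and $B_i=\emptyset$.

For $i\in I$, list the indices $j<i$ by increasing distance from $y_i$. The $s$-th index belongs to $B_i$ only if none of the first $s$ belongs to $X$. This has probability at most $(1-2\omega_i)^s$. Hence $\mathbb E(1+|B_i|)\le1/(2\omega_i)$, and we can fix an outcome with

$$|X|+4\sum_{i\in I}\omega_i^2(1+|B_i|)\le4\sum_i\omega_i\le d/2.$$

Let $\Gamma$ be a standard Gaussian vector in the orthogonal complement of $\{y_j:j\in X\}$. This space has dimension at least $d/2$. For $i\in I$ and $v\in\{z_i\}\cup\{y_j:j\in B_i\}$, the event

$$|\langle\Gamma,y_i-v\rangle|\le2\sqrt{\ln(1/\omega_i)}\,\|y_i-v\|$$

has probability at least $1-\omega_i^2\ge e^{-2\omega_i^2}$. By Šidák's inequality, all these events hold together with probability at least $e^{-d/4}$. On the other hand,

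$$\Pr(\|\Gamma\|^2\le d/16)\le e^{d/4}\,\mathbb Ee^{-4\|\Gamma\|^2}\le(e/9)^{d/4}<e^{-d/4}.$$

So some $\Gamma$ with $\|\Gamma\|>\sqrt d/4$ satisfies all of them. Put $u=\Gamma/\|\Gamma\|$.

Since $\langle u,z_i\rangle=0$, we have $|\langle u,y_i\rangle|\le\theta_ir_i\le\theta_i\|y_i\|$ for all $i$. Now let $j<i$. If $j\in B_i$, the second assertion follows from the event for $v=y_j$. Otherwise $r_i\le\|y_i-y_j\|$, and hence $r_j\le2\|y_i-y_j\|$. Then

$$|\langle u,y_i-y_j\rangle|\le\theta_ir_i+\theta_jr_j\le3\theta_i\|y_i-y_j\|.\qquad∎$$

The next lemma is a quantitative form of Ilmanen's insertion lemma.

**Lemma 4.4** (cf. [2]) *Let $\eta>0$. Let $(x_i,e_i,\nu_i)\in\mathbb R^n\times\mathbb R\times[0,\infty)$ be a possibly infinite family with*

$$|e_i|\le\nu_i+\eta,\qquad|e_i-e_j|\le\nu_i+\nu_j+\|x_i-x_j\|^2.$$

*Then there is a function $h$ with $4$-Lipschitz gradient such that $|h(x_i)-e_i|\le\nu_i$ for all $i$, $|h|\le\eta$, and $\|\nabla h\|\le4\sqrt\eta$.*

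*Proof.* Define

$$U_+(x)=\min\Bigl\{\eta,\ \inf_i\bigl(e_i+\nu_i+2\|x-x_i\|^2\bigr)\Bigr\},$$

$$U_-(x)=\max\Bigl\{-\eta,\ \sup_i\bigl(e_i-\nu_i-2\|x-x_i\|^2\bigr)\Bigr\}.$$

The hypotheses give $U_-\le U_+$. Put $U=U_++2\|\cdot\|^2$, let $W$ be its convex envelope, and let $h=W-2\|\cdot\|^2$. Since $U_-+2\|\cdot\|^2$ is convex, we have $U_-\le h\le U_+$. This gives the bounds on the values of $h$.

The function $U-4\|\cdot\|^2$ is concave. Also, $W(x)$ is the infimum of $\sum_ja_jU(x+v_j)$ over convex weights $a_j$ and vectors $v_j$ with $\sum_ja_jv_j=0$. Thus $W-4\|\cdot\|^2$ is an infimum of concave functions.

So $h+2\|\cdot\|^2$ is convex and $h-2\|\cdot\|^2$ is concave. The mollifications of $h$ then have Hessians between $-4I$ and $4I$, and hence $\nabla h$ exists and is $4$-Lipschitz. Finally, $\|\nabla h\|^2\le8(h-\inf h)\le16\eta$. ∎

Fix $\eta=\epsilon_1^2/64$. Define the *weight* of a request $(x,\nu)$ as

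$$\omega(\nu)=(1+\nu/\mu)^{-n/100}.$$

Here $\mu$ is an absolute constant with

$$\mu\ge4A_2,\qquad\mu\ge\sup_lA_{l+2}/R_l^2,\qquad\mu\ge C_1^2/\eta.\tag{4.4}$$

The supremum is finite by (4.3). The constant $C_1$ appears in (4.5) below and does not depend on $\mu$.

Consider a short flight during $[t^-,t^+]$, with $z(t)=o+s(t)u$. Let $\phi$ be the $C^2$ function with $\phi(\|y\|^2)=\chi(y/R_0)$ and $\phi=1$ on $(-\infty,0]$. Put

$$G(x,\xi)=\alpha(t)\,\phi\bigl(\|y-o\|^2+s(t)^2-2s(t)\xi\bigr),\qquad Z=(t^-,t^+)\times\{y:\|y-o\|<R_1\}.$$

The active well equals $G(x,\langle u,y-o\rangle)$, whereas $G(x,0)$ does not depend on $u$. We show that a small correction makes the two indistinguishable.

**Lemma 4.5** *Let finitely many requests $(x^i,\nu^i)$, $x^i=(t^i,y^i)$, have total weight at most $d/8$. There are a unit vector $u$ and a function $h$ with the following properties, where $\xi_i=\langle u,y^i-o\rangle$.*

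1. *The function $h$ vanishes outside $Z$, $|h|\le\eta$, $\|\nabla h\|\le\epsilon_1/2$, and $\nabla h$ is $4$-Lipschitz.*
2. *If $\nu^i\le\mu/4$, then $\|y^i-z(t^+)\|\ge\sigma_0$.*
3. *If $t^-<t^i<t^+$, then $|h(x^i)-G(x^i,\xi_i)+G(x^i,0)|\le\nu^i$.*

*Proof.* Translate so that $o=0$. Take $u$ from Lemma 4.3 with $\omega_i=\omega(\nu^i)$. Then $\theta_i^2\le0.64\,(n/d)\,\nu^i/\mu\le\nu^i/\mu$.

If $\nu^i\le\mu/4$, then $|\xi_i|\le\|y^i\|/2$. It follows that $\|y^i-\frac12R_1u\|\ge\frac{\sqrt3}4R_1\ge\sigma_0$, which is part 2.

For any $h$ satisfying part 1, part 3 is automatic in two cases. If $x^i\notin Z$, all three terms vanish. If $\nu^i>\mu/4$, the left-hand side is at most $\eta+\alpha(t^i)\le A_1\le\nu^i$. So we keep only the requests with $x^i\in Z$ and $\nu^i\le\mu/4$.

Put $E(x,\xi)=G(x,\xi)-G(x,0)$ and $e_i=E(x^i,\xi_i)$. Since $\alpha\le A_1$, the first and second derivatives of $G$ are bounded by $C$ on the convex set $\overline Z\times[-R_1,R_1]$. On this set,

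$$|E(x,\xi)-E(x,\xi')|\le C|\xi-\xi'|,\qquad|E(x,\xi)-E(x',\xi)|\le C|\xi|\,\|x-x'\|.$$

Moreover, $E((t,y^i),\xi_i)$ vanishes at $t=t^-$, where $s=0$. It also vanishes at $t=t^+$, by part 2 and $s(t^+)\ge2R_0$. Finally, $e_i=0$ if $\|y^i\|\ge\frac34R_1$.

Combining these facts with Lemma 4.3 and $|\xi_i|\le R_1\theta_i$, we find an absolute constant $C_1$ such that

$$\begin{aligned}|e_i|&\le C_1\theta_i,\\ |e_i-e_j|&\le C_1\max\{\theta_i,\theta_j\}\|x^i-x^j\|,\\ |e_i|&\le C_1\theta_i\|x^i-x\|\qquad(x\notin Z).\end{aligned}\tag{4.5}$$

By (4.4), $C_1^2\theta_i^2\le\eta\nu^i$. Hence $C_1\theta_i\le\nu^i+\eta$, and $C_1\theta_ia\le\nu^i+a^2$ for all $a\ge0$. Lemma 4.4 therefore applies to the data $(x^i,e_i,\nu^i)$ together with all $(x,0,0)$, $x\notin Z$. The resulting $h$ satisfies parts 1 and 3. ∎

### 4.3 Answering the requests

We answer requests in *stages*, one for each short flight. When stage $k$ begins, all choices preceding the $k$-th short flight are fixed, as are the corrections $h_1,\dots,h_{k-1}$.

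Let this flight occupy $[t^-,t^+]$. Let $F_k(t,y)$ be $t+Q(y)$ minus the sum of the rooms present at time $t^-$, each with its depth at time $t$. A discarded room has depth zero. Thus $F_k$ is already determined. The answer at $x=(t,y)$ is

$$\begin{cases}F(x)+\sum_{j<k}h_j(x),&t\le t^-,\\ F_k(x)-G(x,0),&t^-<t<t^+,\\ F_k(x),&t\ge t^+.\end{cases}$$

A repeated request receives its earlier answer.

If the next request would raise the weight of the stage above $d/8$, we first *close* the stage. To do so, we choose $u$ and $h_k$ by applying Lemma 4.5 to the requests of the stage. We then fix, in order, all flights up to the next short flight or the end of the run, using the following rule.

**(R)** For a flight of level $l\ge1$ starting at $z$, take all requests with $\nu<A_{l+2}$ made so far in stages belonging to the calling $P_{l+1}$. Let $Y$ be the set of their $y$-components. For each $y\in Y$, fix a line through $z$ and $y$. Choose $z^+\in B(o;R_{l+1}/2)$ at distance at least $\sigma_l$ from all these lines.

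**Lemma 4.6** *Rule (R) can always be followed. Every $y\in Y$ satisfies $\|y-z^+\|\ge\sigma_l$. If also $\|y-z\|\ge\sigma_{l-1}$, the active well vanishes at $y$ throughout the flight.*

*Proof.* There are at most $K_{l+1}\le R_l^2$ relevant stages. By (4.4), each relevant request has weight at least $(1+R_l^2)^{-n/100}\ge R_l^{-0.03n}$. Thus $|Y|\le\frac n8R_l^{2+0.03n}$.

The points of $B(o;R_{l+1}/2)$ within $\sigma_l$ of a line can be covered by at most $R_{l+1}/\sigma_l$ balls of radius $2\sigma_l$. By (4.1), their share of the volume is at most

$$4(4\sigma_l/R_{l+1})^{d-1}\le4R_l^{-0.07(n-2)}.$$

All the lines together exclude a share of at most $nR_l^{2.14-0.04n}\le nR_0^{-n/100}\le ne^{-n}<1$. So $z^+$ exists, and $\|y-z^+\|\ge\sigma_l$ holds by construction.

Suppose that $\|y-z\|\ge\sigma_{l-1}$. Computing the area of the triangle $z,y,z^+$ in two ways shows that the distance from $y$ to the line through $z$ and $z^+$ is at least

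$$\frac{\|y-z\|\,\sigma_l}{\|z^+-z\|}\ge\frac{\sigma_{l-1}\sigma_l}{2R_{l+1}}\ge2R_{l-1}.$$

The active well has radius $R_{l-1}$ during the flight, so it vanishes at $y$. ∎

After any finite number of answers, we can close the current stage and all remaining stages. This produces a *completion* $f=F+\sum_kh_k$. The corrections occupy disjoint time intervals. Hence $\nabla f$ is $(L_1+4)$-Lipschitz, $f(0)=-R_J$, and $f(0)-\inf f\le C_*K$ for an absolute constant $C_*$.

**Lemma 4.7** *Let $f$ be a completion, and let $(x,\nu)$ be any answered request. Then the answer is within $\nu$ of $f(x)$. If $\nu=0$, then also $\|\nabla f(x)\|\ge\epsilon_1/2$.*

*Proof.* Let the request first occur in stage $k$, with $x=(t,y)$. For $t\le t^-$ the answer is exact. For $t^-<t<t^+$, Lemma 4.5(3) applies.

For $t\ge t^+$, the difference $f-F_k$ is made up of the active well, the rooms opened after $t^-$, and the corrections $h_j$ with $j>k$. Call these the *new terms*. By Lemma 4.1(2), their absolute values always add up to at most $A_J$. So we may assume that $\nu<A_J$. Let $l\in\{1,\dots,J-1\}$ be the least index with $\nu<A_{l+1}$.

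Let $P_j^*$ be the call of level $j$ that contains the $k$-th short flight, and let $t_j^*$ be the time at which its Step 3 ends. Then $t_1^*=t^+$, because $K_1=1$, and $t_J^*=t_e$.

The interval $[t^+,t_l^*)$ is empty if $l=1$. If $l\ge2$, the new terms on it add up to at most $A_l\le\nu$, again by Lemma 4.1(2). It remains to show that all new terms vanish at $y$ from time $t_l^*$ on.

We first note that

$$\|y-z(t_j^*)\|\ge\sigma_{j-1}\ge2R_{j-1}\qquad(l\le j\le J).\tag{4.6}$$

Indeed, $z(t_j^*)$ is the endpoint of the last flight of level $j-1$ in $P_j^*$. For $j=1$, we have $\nu<A_2\le\mu/4$, and Lemma 4.5(2) applies. For $j\ge2$, this flight is fixed after the request is made, and $\nu<A_{j+1}$. So $y$ belongs to its set $Y$, and Lemma 4.6 applies.

Now fix $l\le j<J$. The interval $[t_j^*,t_{j+1}^*]$ consists of Steps 4–6 of $P_j^*$, followed by zero or more complete calls of $P_j$. No new room is present at its beginning. Every flight of level $j$ in it has $y\in Y$. By (4.6), the active well vanishes at $y$ during Step 4 of $P_j^*$, and the first such flight starts at distance at least $\sigma_{j-1}$ from $y$.

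Suppose that one of these flights starts at such a distance. By Lemma 4.6, it misses $y$ and ends at a point $z^+$ with $\|y-z^+\|\ge2R_j$. By Lemma 4.1(1), all new wells then vanish at $y$ during the following expansion and during Steps 1–4 of the next call, if there is one. The corrections in that call also vanish at $y$, since each is supported within the radius of a room of level $1$. The next flight of level $j$ starts in $B(z^+;R_j/2)$, hence at distance at least $R_j\ge\sigma_{j-1}$ from $y$.

By induction over these flights, the new terms vanish at $y$ on all of $[t_j^*,t_{j+1}^*]$. For $t\ge t_e$, they vanish by (4.6) with $j=J$. This proves the first assertion.

If $\nu=0$, then (4.6) holds with $j=J$ whatever the value of $t$. Lemmas 4.2(2) and 4.5(1) give $\|\nabla f(x)\|\ge\epsilon_1-\epsilon_1/2$. ∎

### 4.4 Proof of Theorem 3.5

Rescaling the variables and the function values leaves $T$ and $L\nu/\epsilon^2$ unchanged. We may therefore assume that $L=L_1+4$ and $\epsilon=\epsilon_1/4$. Put $K=\lfloor D/C_*\rfloor$. If $T$ exceeds an absolute constant, then $K\ge1$ and $K\ge T/C$. Every completion belongs to $\mathcal F(n,L,D)$.

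Run an $\epsilon$-method with the answers of Section 4.3. Treat its returned point as a final request with $\nu=0$. Interrupt the run as soon as a request would raise the total weight above $nK/10$.

Each stage closed during the run has weight greater than $d/8-1\ge n/10$. So fewer than $K$ stages are closed, and the stages never run out. By Lemma 4.7, any finite initial part of the run is a run on an instance: take a completion, and assign exact values to all pairs $(x,\nu)$ not yet requested.

The final request cannot be answered. Otherwise Lemma 4.7 would give an instance on which the returned point has gradient norm at least $2\epsilon$.

Nor can the run continue forever. The completions of its finite initial parts satisfy $f(0)=-R_J$ and $\|\nabla f(0)\|^2\le2LD$, and their gradients are $L$-Lipschitz. By the Arzelà–Ascoli theorem, a subsequence converges locally in $C^1$ to a function in $\mathcal F(n,L,D)$. This function is consistent with all the answers, so the method would never stop on the corresponding instance.

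The run is therefore interrupted. On the instance obtained at that moment, the method makes the same requests up to the interruption. Discounting the returned point, its requests have total weight greater than $nK/10-1\ge nK/20$. Since $\nu/\mu$ is an absolute multiple of $L\nu/\epsilon^2$, inequality (1.3) follows for a sufficiently small absolute $c$. ∎

## 5 Concluding Remarks

We have shown that global convergence with inexact function values can be obtained at the least possible deterministic worst-case cost, up to factors depending only on the degree $p$ of the price. This holds for $n\ge100$, $p\le n/100$ and $T$ above an absolute constant.

Several questions remain. The lower bound does not cover randomized methods, and it does not cover errors that can be averaged out. The threshold $100$ comes from our choice of exponents, and we do not know the smallest dimension for which the conclusions hold. Finally, Algorithm 3.1 takes new samples at every iteration, unlike the algorithm of [12]. By Theorem 3.6, reusing samples cannot improve the worst-case order in the range above, although it may well help in practice.

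## A Prices of high degree

Let $L=\epsilon=1$ and $w(\nu)=\nu^{-p}$ with $p>2n$. We describe an $\epsilon$-method whose cost is bounded independently of $D$. It uses the penalty from Ekeland's variational principle [9].

Put $G_j=2^{j-3}$ and $s_j=2^{-j-1}$. Call a point $z$ *$j$-good* if

$$f(x)\ge f(z)-G_j-s_j\|x-z\|\qquad\text{for all }x.$$

The starting point is $j$-good once $G_j\ge D$. If $z$ is $0$-good, a step of length $\frac12$ along $-\nabla f(z)$ shows that $\|\nabla f(z)\|\le1$.

Let $z$ be $j$-good with $j\ge1$, and put $\varphi(x)=f(x)+s_{j-1}\|x-z\|$. This function has a global minimizer $x^*$ in $B(z;4^{j-1})$, and $\|\nabla f(x^*)\|\le s_{j-1}\le\frac12$. Hence

$$\varphi(x)\le\varphi(x^*)+\|x-x^*\|+\tfrac12\|x-x^*\|^2.$$

Evaluate $f$ with error bound $G_{j-1}/4$ on a $\frac1{32}$-net of that ball with at most $(1+4^{j+2})^n$ points. The point $z'$ with the least computed value of $\varphi$ satisfies $\varphi(z')\le\varphi(x^*)+G_{j-1}$. By the triangle inequality, $z'$ is $(j-1)$-good.

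Repeating this step down to $j=0$ costs at most $\sum_{j\ge1}(1+4^{j+2})^n\,2^{(6-j)p}$, which is finite for $p>2n$.
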